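# Optimal Query Complexity of Evaluating Graph Neural Networks with Neighbor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling allows a graph neural network (GNN) to estimate a node embedding with a number of queries that does not depend on the size of the graph. This paper determines the optimal number at every fixed depth $L$, for mean-aggregation networks built from ReLUs and smooth operations. Accuracy $\epsilon$ with confidence $1-\delta$ costs $\Theta(\epsilon^{-2}\log^{L-1}(1/\epsilon)\log(1/\delta))$ queries in the worst case. If the sampled subgraph must be chosen before any feature is read, the cost grows by a factor of exact order $(\log\log(1/\epsilon))^{L-1}$. No algorithm avoids this factor when the bound must hold uniformly in the width. The upper bounds need no margin condition, and they halve the logarithmic exponent of the usual multilevel Monte Carlo analysis. The same arguments give the exact sample complexity of fixed-horizon Monte Carlo planning.

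## 1. Introduction

A GNN computes the embedding of a node from those of its neighbors, so an $L$-layer prediction depends on an entire $L$-hop neighborhood. Methods such as GraphSAGE (Hamilton et al., 2017), FastGCN (Chen et al., 2018) and LADIES (Zou et al., 2019) read only a sampled part of it. A sampled average is unbiased, but a ReLU applied to it is not. Removing this bias is what makes depth expensive.

Sato et al. (2022) proved that uniform neighbor sampling reaches accuracy $\epsilon$ with $O(\epsilon^{-2L}\log^{L-1}(1/\epsilon))$ queries at constant confidence. They showed optimality for $L=1$ and left $L\ge2$ open. Multilevel Monte Carlo (MLMC) reduces the cost of such nested averages to $\epsilon^{-2}$ times a polylogarithmic factor, with two logarithms per nesting in the usual analysis. Mean estimation gives only the lower bound $\Omega(\epsilon^{-2})$, which does not grow with depth. The following question therefore remains:

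> *How many queries does each layer of a ReLU GNN cost, and is it enough to sample the topology without looking at the features?*

**Contributions.** This paper answers both parts, up to constant factors, at every fixed depth.

*First*, one logarithm per additional layer suffices on every graph. The estimator tests activation patterns sequentially, against a threshold that shrinks with the sample size.

*Second*, each of these logarithms is necessary. The lower bound holds for all adaptive algorithms, for one fixed network of width one, on a known tree.

*Third*, sampling that ignores the features costs exactly one more factor of $\log\log(1/\epsilon)$ per additional layer. For sufficiently wide networks, adaptive algorithms pay this factor too.

### 1.1 Related Works

**Nested expectations.** Rainforth et al. (2018) analyze plain nested Monte Carlo. Syed and Wang (2023) obtain cost $O(\epsilon^{-2})$ for smooth links and $O(\epsilon^{-2-\eta})$, for any $\eta>0$, for Lipschitz links. Sun et al. (2026) and Şen et al. (2026) develop further multilevel estimators at arbitrary depth. Faster rates for kinks are known when little probability lies near the kink (Bujok et al., 2015; Giles and Goda, 2019; Zhou et al., 2023). A worst-case graph need not satisfy such a condition.

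Three recent preprints concern adaptivity, kinks and curvature in nested Monte Carlo (Dewasurendra, 2026a,b; arXiv:2612.50848). Their full texts were not consulted, and no priority is claimed here for a single nesting, which corresponds to $L=2$. The subject of this paper is the exact order at arbitrary depth.

**Techniques.** The estimator uses MLMC (Giles, 2008), with randomized levels and antithetic differences (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Adaptive inner sampling appears in Broadie et al. (2011) and Giles and Haji-Ali (2019). Lee and Valiant (2021) use an early-stopping majority walk, and a coin-by-coin information bound, to estimate mixtures of coins. Both ideas are used below. Networks with frozen activation patterns are the pseudo networks of Allen-Zhu et al. (2019), used for graph convolutions by Li et al. (2022). Moment-matching priors for the absolute value go back to Lepski et al. (1999). The logarithmic advantage of sequential tests for sparse signals is studied by Malloy and Nowak (2014).

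### 1.2 Notations

Write $\sigma(t)=\max(t,0)$ and $\lambda=\log(1/\epsilon)$. The norm $\|\cdot\|$ is Euclidean. The norm $\|\cdot\|_\infty$ is the supremum norm of a vector or function, and the largest absolute row sum of a matrix. Constants $c,C$ may change from line to line. They may depend on $L$ and on the network, but never on $\epsilon$, $\delta$, the graph or the features. Throughout, $\epsilon$ is below a sufficiently small constant and $0<\delta\le1/10$.

## 2. Evaluating GNNs with Neighbor Sampling: Formulation and Main Components

**Circuits.** A *circuit* is a finite straight-line program with real inputs. Each instruction applies either $\sigma$ or a $C^2$ function $\mathbb R^k\to\mathbb R$ to earlier values. Examples are maxima and multilayer perceptrons with ReLU, leaky ReLU, tanh or GELU activations. Circuits are Lipschitz on bounded sets.

**Network.** Every node $v$ has a nonempty neighbor list $\mathcal N(v)$ and a feature $x_v\in[-1,1]^d$. An $L$-layer network consists of circuits $\Phi_1,\dots,\Phi_L,\Psi$ and computes

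$$
z_v^0=x_v,\qquad
z_v^l=\Big(z_v^{l-1},\ \frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}\Phi_l(z_v^{l-1},z_u^{l-1})\Big),\qquad
F(v)=\Psi(z_v^L). \tag{1}
$$

The state $z_v^l$ stores all aggregates computed so far, so the usual hidden embedding is a circuit of $z_v^l$. Hence (1) covers message passing with mean aggregation and arbitrary circuit messages and updates. It also covers softmax attention, which is a ratio of two neighborhood means whose denominator is bounded away from zero.

**Queries.** As in Sato et al. (2022), a query returns the degree, the $i$-th neighbor, or the feature of a node. An algorithm *$(\epsilon,\delta)$-evaluates* the network if, on every input, it returns a vector within $\epsilon$ of $F(v)$ with probability at least $1-\delta$. Its cost is its worst-case number of queries.

**Oblivious sampling.** An algorithm is *oblivious* if its queries depend only on the topology and on its own coins. It may process the features it reads in any way. General algorithms are called *adaptive*.

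## 3. Main Algorithmic and Theoretical Results

### 3.1 Informal Key Theoretical Findings

At constant confidence, the worst-case costs are as follows.

| | Adaptive | Oblivious |
|---|---|---|
| Fixed network | $\Theta(\epsilon^{-2}\lambda^{L-1})$ | $\Theta(\epsilon^{-2}(\lambda\log\lambda)^{L-1})$ |
| Uniformly in the width | $\Theta(\epsilon^{-2}(\lambda\log\lambda)^{L-1})$ | $\Theta(\epsilon^{-2}(\lambda\log\lambda)^{L-1})$ |

**1. A ReLU needs to create variance at only one scale.** MLMC uses $J\asymp\lambda$ sample sizes. If a pre-activation is near zero, its estimated sign fluctuates at all of them, so variance and cost both grow by a factor $J$. With a shrinking positive threshold, the estimated activation essentially switches once.

**2. The remaining logarithm is unavoidable.** Pre-activations can be spread over $J$ scales. All these scales contribute to the parent's aggregate, but information about each must be paid for separately.

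**3. Width removes the benefit of adaptivity.** A sequential test saves queries by stopping early. One stopping rule cannot be tailored to many independent coordinates at once.

### 3.2 Sampling Strategy for Activation Patterns

Let $f$ be a circuit with $r$ ReLUs. Suppose that independent copies of a random vector $Y$ are available, with unknown mean $\mu$ and with $\mathbb E\|Y\|^2\le V$. The goal is to estimate $f(\mu)$ with very small bias.

Let $\rho_k(z)$ be the input of the $k$-th ReLU when $f$ is run on $z$. For $s\in\{0,1\}^r$, let $f_s$ be the $C^2$ map obtained by replacing the $k$-th ReLU with multiplication by $s_k$, for every $k$.

Multiply all $f_s$ and $\rho_k$ by a smooth, compactly supported function that equals one on the ball of radius $\sqrt V$. Their values at $\mu$ do not change, and each $f_s$ is now bounded together with its first two derivatives. Finally, rescale each $\rho_k$ by a positive constant so that it is $V^{-1/2}$-Lipschitz.

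Fix an integer $J\ge4$ and put $m=\lceil\log_2J\rceil$. Let $\bar Y_n$ denote a mean of $n$ fresh copies of $Y$. A *reading* of $\rho$ at size $n$ is the median of three independent copies of $\sqrt n\,\rho(\bar Y_n)$. It is *high* if it exceeds $4$, and *low* otherwise.

**Gate for $\rho$ at size $n$.**

1. Take one reading. If it exceeds $J$, return $1$.
2. Otherwise, take readings one at a time, counting the first. Return $0$ as soon as the low readings are at least as numerous as the high ones.
3. Return $1$ if this has not happened after $m$ readings.

The oblivious gate draws all $m$ readings in advance and applies the same rule. A *pattern at size $n$* is the vector of independent gate outputs for $\rho_1,\dots,\rho_r$.

### 3.3 The Algorithmic Framework

**Algorithm 1: $\mathrm{Debias}(f,Y)$.** Draw independent $\xi_j\sim\mathrm{Bernoulli}(2^{-j})$ for $0\le j\le J$. For each $j$ with $\xi_j=1$, compute $\Delta_j$ from fresh samples as follows.

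- For $j=0$, draw a pattern $s$ at size $1$ and set $\Delta_0=f_s(\bar Y_1)$.
- For $j\ge1$, draw patterns $s$ and $s'$ at sizes $2^j$ and $2^{j-1}$. Draw two means $Y',Y''$ of $2^{j-1}$ copies each, and set
$$
\Delta_j=f_s\Big(\frac{Y'+Y''}2\Big)-\frac{f_{s'}(Y')+f_{s'}(Y'')}2 .
$$

Return $\sum_j 2^j\xi_j\Delta_j$.

**Algorithm 2: $\mathrm{Sample}(v,l)$.** Draw $u$ uniformly from $\mathcal N(v)$.

- If $l=1$, return $(x_v,\Phi_1(x_v,x_u))$.
- Otherwise, return $(\mathrm{Sample}(v,l-1),\ \mathrm{Debias}(\Phi_l,Y))$. Each copy of $Y$ is a fresh pair $(\mathrm{Sample}(v,l-1),\mathrm{Sample}(u,l-1))$ with the same $u$.

The evaluator takes a median of means of $\mathrm{Sample}(v,L)$ and applies $\Psi$.

### 3.4 Query Complexity Guarantees

**Theorem 3.1.** *Every network (1) can be $(\epsilon,\delta)$-evaluated on all graphs with*
$$C\epsilon^{-2}\lambda^{L-1}\log(1/\delta)$$
*queries. It can be evaluated obliviously with $C\epsilon^{-2}(\lambda\log\lambda)^{L-1}\log(1/\delta)$ queries.*

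The lower bounds use the scalar network

$$
h_v^0=x_v,\qquad h_v^l=\sigma\Big(\frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}h_u^{l-1}-b_l\Big),\qquad F(v)=h_v^L, \tag{2}
$$

where $b_1=0$ and $b_l=b:=1/(8L)$ for $l\ge2$.

**Theorem 3.2.** *Every algorithm that $(\epsilon,\delta)$-evaluates (2) on undirected trees needs at least*
$$c\,\epsilon^{-2}\lambda^{L-1}\log(1/\delta)$$
*feature queries, even if it knows the tree. Every oblivious algorithm needs at least $c\,\epsilon^{-2}(\lambda\log\lambda)^{L-1}\log(1/\delta)$.*

The constant in Theorem 3.1 can grow with the width. To study bounds that do not, consider layers of arbitrary widths, with $h_v^0=x_v$ and

$$
h_v^l=\sigma\Big(\frac{W_l}{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}h_u^{l-1}+U_lh_v^{l-1}+\beta_l\Big),\qquad
\|W_l\|_\infty,\|U_l\|_\infty,\|\beta_l\|_\infty\le1. \tag{3}
$$

For output width $w$, the error is the root mean square $\|\hat h-h_v^L\|/\sqrt w$.

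**Theorem 3.3.** *Over all networks (3), the worst-case cost of achieving error $\epsilon$ with probability $9/10$ is $\Theta(\epsilon^{-2}(\lambda\log\lambda)^{L-1})$, with constants depending only on $L$. The upper bound is oblivious. The lower bound holds for adaptive algorithms at width $\lceil\epsilon^{-3}\rceil$.*

The last result concerns planning with a simulator on an arbitrary state space (Kearns et al., 2002). Let $\mathcal V_0$ be a terminal reward, and let
$$\mathcal V_l(y)=\max_{a}\{R(y,a)+\mathbb E[\mathcal V_{l-1}(y')\mid y,a]\}.$$
All rewards lie in $[-1,1]$. A simulator call at a visited state samples a next state and reveals that state's rewards. The rewards at the initial state are given.

**Corollary 3.4.** *Fix the horizon $L$ and the number of actions, at least two. Estimating $\mathcal V_L$ at the initial state to accuracy $\epsilon$ with probability $1-\delta$ takes $\Theta(\epsilon^{-2}\lambda^{L-1}\log(1/\delta))$ simulator calls in the worst case.*

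## 4. Conclusion

Each layer after the first multiplies the optimal cost of evaluating a ReLU GNN by $\log(1/\epsilon)$. Oblivious sampling or unbounded width adds a factor of $\log\log(1/\epsilon)$ per layer. The results concern fixed depth and mean aggregation, and the constants have not been optimized. It remains open at which width the benefit of adaptivity disappears, and whether Theorem 3.3 holds with spectral norms in place of row sums.

## Appendix A. Preliminaries

**Lemma A.1.** *Let $s_k^*=\mathbf 1[\rho_k(\mu)>0]$. For $\|\mu\|\le\sqrt V$ and every pattern $s$,*
$$\|f_s(\mu)-f(\mu)\|\le C\sum_k|\rho_k(\mu)|\,\mathbf 1[s_k\ne s_k^*].$$

*Proof.* Run the original and frozen programs together. All their intermediate values lie in a fixed compact set, so a smooth instruction amplifies earlier discrepancies by at most a constant. If the $k$-th ReLU receives $y$ in the original program and $y'$ in the frozen one, then
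$$|s_ky'-\sigma(y)|\le|y'-y|+|y|\mathbf 1[s_k\ne s_k^*].$$
Here $y$ is a fixed positive multiple of $\rho_k(\mu)$. Induction over the instructions proves the claim. ∎

**Lemma A.2.** *Let $\bar X_n$ be a mean of $n$ independent copies of a symmetric vector $X$ with $\mathbb E\|X\|^2\le a$. Then*
$$\sum_{n=1,2,4,\dots}n\,\mathbb E\min(1,\|\bar X_n\|^4)\le4a+6a^2.$$

*Proof.* The truncation $X\mathbf 1[\|X\|\le n]$ is centered. Expanding the fourth moment of its sample mean gives
$$
n\,\mathbb E\min(1,\|\bar X_n\|^4)\le n^2\,\mathbb P(\|X\|>n)+n^{-2}\,\mathbb E\big[\|X\|^4\mathbf 1[\|X\|\le n]\big]+3a^2/n.
$$
Summing the geometric series inside the expectations bounds the three sums by $2a$, $2a$ and $6a^2$. ∎

Two standard testing inequalities are also used. Pinsker's inequality states that $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$. The Bretagnolle–Huber inequality states that the two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

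## Appendix B. Upper Bounds

### B.1 Accuracy and cost of a gate

**Lemma B.1.** *Let $s$ be the output of the gate for $\rho$ at size $n$, and let $t=\sqrt n\,\rho(\mu)$.*

*(a) If $|t|\le1$, then $\mathbb P(s=1)\le2/J$.*

*(b) If $|t|>1$, then $\mathbb P(s\ne\mathbf 1[t>0])\le8^4/t^4$.*

*(c) The adaptive gate takes at most two readings in expectation, unless $1<t<2J$.*

*Proof.* The normalization of $\rho$ gives $\mathbb E(\sqrt n\rho(\bar Y_n)-t)^2\le1$. A median of three deviates only if two of its entries do. Hence every reading $G$ satisfies
$$\mathbb P(|G-t|\ge a)\le3/a^4\qquad(a>0).$$

Suppose $t\le1$. A reading is high with probability at most $1/16$. High readings therefore form a strict majority of the first $k$ with probability at most $2^k16^{-k/2}=2^{-k}$. So the expected number of readings is at most two, and
$$\mathbb P(s=1)\le2^{-m}+3/(J-1)^4\le2/J.$$

Output $1$ always requires a high first reading. This proves (b) for $t<-1$. For $1<t<8$, (b) is trivial. For $t\ge8$, a reading is low with probability $q\le48/t^4\le1/16$. Output $0$ requires that at least half of some initial segment of readings be low, so
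$$\mathbb P(s=0)\le\sum_{k\ge1}2^kq^{\lceil k/2\rceil}=\frac{6q}{1-4q}\le8q .$$

Finally, if $t\ge2J$, Step 1 fails to stop with probability at most $3/J^4$. The expected number of readings is then at most $1+3m/J^4\le2$. ∎

### B.2 Debiasing one layer

**Lemma B.2.** *The output $Z$ of Algorithm 1 satisfies*
$$\|\mathbb EZ-f(\mu)\|\le C2^{-J/2},\qquad\mathbb E\|Z\|^2\le C.$$
*With adaptive gates, it uses at most $CJ$ copies of $Y$ in expectation. With oblivious gates, the number of copies depends only on $(\xi_j)$ and has mean at most $CJ\log J$. The constant depends only on $f$ and $V$.*

*Proof.* Put
$$t_{k,j}=2^{j/2}\rho_k(\mu),\qquad\omega_j=\sum_{k:\,|t_{k,j}|>1}t_{k,j}^{-2}.$$
Since $t_{k,j}^2$ doubles with $j$, we have $\sum_j\omega_j\le2r$. For a pattern $s$ at size $2^j$, Lemma A.1 gives

$$
2^j\|f_s(\mu)-f(\mu)\|^2\le C\Big(1+\sum_{k:\,|t_{k,j}|>1}t_{k,j}^2\,\mathbf 1[s_k\ne s_k^*]\Big). \tag{4}
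$$

By Lemma B.1(b), the sum in (4) has expectation at most $C\omega_j$.

**Bias.** The expectations of the $\Delta_j$ telescope to $\mathbb Ef_s(\bar Y_{2^J})$, where $s$ is an independent pattern at size $2^J$. The bias bound follows from (4) and the Lipschitz continuity of $f_s$.

**Variance.** By independence, $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_j2^j\,\mathbb E\|\Delta_j\|^2$. The term $\Delta_0$ is bounded. For $j\ge1$, let $\bar Y=(Y'+Y'')/2$ and write $\Delta_j=\Delta_j'+\Delta_j''$, where
$$
\Delta_j'=f_s(\bar Y)-f_{s'}(\bar Y),\qquad
\Delta_j''=f_{s'}(\bar Y)-\frac{f_{s'}(Y')+f_{s'}(Y'')}2 .
$$

Boundedness and Taylor's theorem give $\|\Delta_j''\|\le C\min(1,\|Y'-Y''\|^2)$. The difference $Y'-Y''$ is a mean of $2^{j-1}$ independent symmetric vectors with second moment at most $2V$. Lemma A.2 therefore yields $\sum_j2^j\mathbb E\|\Delta_j''\|^2\le C$.

For the other term,
$$
\|\Delta_j'\|\le\mathbf 1[s\ne s']\Big(C\|\bar Y-\mu\|+\|f_s(\mu)-f(\mu)\|+\|f_{s'}(\mu)-f(\mu)\|\Big).
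$$
Since $\bar Y$ is independent of $(s,s')$, inequality (4) gives
$$2^j\,\mathbb E\|\Delta_j'\|^2\le C\big(\mathbb P(s\ne s')+\omega_j+\omega_{j-1}\big).$$

Define the deterministic patterns $\bar s^j=(\mathbf 1[t_{k,j}>1])_{k\le r}$. By Lemma B.1(a,b),
$$\mathbb P(s\ne s')\le\mathbf 1[\bar s^j\ne\bar s^{j-1}]+C(J^{-1}+\omega_j+\omega_{j-1}).$$
Each coordinate of $\bar s^j$ changes at most once as $j$ increases. Summing over $j\le J$ gives $\sum_j2^j\mathbb E\|\Delta_j'\|^2\le C$. Since $\mathbb EZ$ is bounded, so is $\mathbb E\|Z\|^2$.

**Cost.** Level $j$ is run with probability $2^{-j}$, and a reading at size $2^j$ uses $3\cdot2^j$ copies. The expected cost is thus at most $C(J+\sum_{k,j}N_{k,j})$, where $N_{k,j}$ is the expected number of readings of the gate for $\rho_k$ at size $2^j$.

For oblivious gates, $N_{k,j}=m$. For adaptive gates, $N_{k,j}\le2$ except when $1<t_{k,j}<2J$, in which case $N_{k,j}\le m$. For each $k$, there are only $O(\log J)$ such indices $j$. The adaptive cost is therefore $O(J+\log^2J)=O(J)$. ∎

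### B.3 Proof of Theorem 3.1

Let $K=J$ for adaptive gates and $K=J\log J$ for oblivious gates. We claim that $\mathrm{Sample}(v,l)$ has

- bias at most $C_l2^{-J/2}$ as an estimator of $z_v^l$;
- second moment at most $C_l$;
- expected query cost at most $C_lK^{l-1}$.

This is immediate for $l=1$. For the inductive step, condition on the neighbor $u$. The copies of $Y$ are then independent and identically distributed, with second moment at most $V=2C_{l-1}$. Their mean is within $C2^{-J/2}$ of $(z_v^{l-1},z_u^{l-1})$.

All true states lie in a fixed bounded set, and $\Phi_l$ is Lipschitz on bounded sets. Applying Lemma B.2 and averaging over $u$ gives the bias and moment bounds.

Whether another copy of $Y$ is requested depends only on earlier randomness. The expected cost of Algorithm 1 is therefore the expected number of copies times the expected cost of one copy. This proves the claim.

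Let $\epsilon'$ be a small constant multiple of $\epsilon$, and take $J=\lceil2\log_2(C/\epsilon')\rceil$. By Chebyshev's inequality, the mean of $C\epsilon^{-2}$ calls to $\mathrm{Sample}(v,L)$ is within $\epsilon'$ of $z_v^L$ with probability at least $0.95$. Abort this computation, returning zero, if it reaches twenty times the bound on its expected cost. It then succeeds with probability at least $0.9$ and always uses $O(\epsilon^{-2}K^{L-1})$ queries.

Repeat it $O(\log(1/\delta))$ times and take coordinatewise medians. With probability at least $1-\delta$, every coordinate is accurate to $\epsilon'$. Applying $\Psi$ gives error at most $\epsilon$. With oblivious gates, neither the queries nor the aborts depend on the features. ∎

## Appendix C. Lower Bounds

### C.1 The hard instance

Set
$$J=\Big\lfloor\frac{\log_2(1/\epsilon)}{2L}\Big\rfloor,\qquad p=\frac1{4J}.$$
Take $\epsilon$ small enough that $J\ge64$ and $2^{-J}\le b$. Use $\kappa=\sqrt J$ against adaptive algorithms and $\kappa=\sqrt{J\log J}$ against oblivious ones. In both cases $8\le\kappa\le J$. For $l\ge1$ and $1\le j\le J$, define
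$$A_l=(\kappa/8)^{l-1},\qquad\theta_{l,j}=2^{-(2l-1)J-j}.$$

The graph is the complete $D$-ary tree of height $L$, and its internal nodes have feature zero. Every node has a hidden *type*. A leaf has type $\pm1$, which is also its feature. A node at height $l\ge1$ has type $\top$, $\bot$, or a real number $\theta$ with $|\theta|\le\theta_{l,1}$. Assign values to types by
$$
\mathrm{val}_0(y)=y,\qquad\mathrm{val}_l(\theta)=\sigma(A_l\theta),\qquad\mathrm{val}_l(\top)=1-(l-1)b,\qquad\mathrm{val}_l(\bot)=0.
$$

Let $\nu_0$ be uniform on $\{\pm1\}$, and let $g_0(y)=y$. For $1\le l<L$, define a distribution $\nu_l$ and a function $g_l$ by the following table.

| Type | Mass under $\nu_l$ | $g_l$ |
|---|---|---|
| $0$ | $1/2$ | $-2p\kappa\sum_j\theta_{l,j}^{-1}$ |
| each of $\pm\theta_{l,j}$ | $p/2$ | $\kappa/\theta_{l,j}$ |
| $\top$ | $\pi_l$ | $0$ |
| $\bot$ | $1/4-\pi_l$ | $0$ |

Choose $\pi_l\in[0,1/4]$ so that $\mathbb E_{\nu_l}\mathrm{val}_l=b$. This is possible because $A_l\theta_{l,1}\le2^{-J}\le b$ and $\mathrm{val}_l(\top)\ge7/8$.

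We have $\mathbb E_{\nu_l}g_l=0$ and $\|g_l\|_\infty\le\kappa2^{2lJ}$. Consequently,

$$\theta_{l+1,1}\|g_l\|_\infty\le1/2\qquad(0\le l<L). \tag{5}$$

Types are generated from the root downward. A height-$l$ node of real type $\theta$ has children with independent types drawn from
$$(1+\theta g_{l-1})\,\nu_{l-1},$$
which is a probability distribution by (5). Types $\top$ and $\bot$ are inherited by all internal descendants, and they produce leaves $+1$ and $-1$ respectively.

**Lemma C.1.** *For every type $y$ of the root $v$, network (2) satisfies $\mathbb E|h_v^L-\mathrm{val}_L(y)|\le3L/\sqrt D$.*

*Proof.* For $l\ge1$,
$$\mathbb E_{\nu_l}[g_l\,\mathrm{val}_l]=\sum_{j=1}^J\frac p2\cdot\frac\kappa{\theta_{l,j}}\cdot A_l\theta_{l,j}=A_{l+1}.$$
Also $\mathbb E_{\nu_0}[g_0\,\mathrm{val}_0]=A_1$. It follows that every type $y$ at height $l$ satisfies
$$\mathrm{val}_l(y)=\sigma\big(\mathbb E[\mathrm{val}_{l-1}(\text{child})\mid y]-b_l\big).$$

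Let $e_l$ be the expected absolute difference between $h_u^l$ and the value of the type of $u$, for a node $u$ at height $l$. All embeddings and values lie in $[-1,1]$. Omitting the parent changes a neighborhood mean by at most $2/D$. Replacing the average of the children's values by its conditional mean costs at most $D^{-1/2}$ in expectation. Thus $e_0=0$ and $e_l\le e_{l-1}+3D^{-1/2}$. ∎

### C.2 Information per query

A *strategy* at a node queries distinct leaves below that node and then stops. It may use independent randomness, which is included in its transcript. Let $\tau$ be its number of queries.

For a node $u$ at height $l<L$, let $M_u$ be the posterior mean of $g_l(\text{type of }u)$ under the prior $\nu_l$, given the observed leaves below $u$. Adaptive selection does not change this posterior, because the selection probabilities cancel in Bayes' formula.

Fix a node $v$ at height $l\ge1$ and a strategy at $v$. Let $P_\theta$ be the law of the transcript when $v$ has type $\theta$, and write $\mathbb E_0$ for expectation under $P_0$. With $u$ ranging over the children of $v$, set
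$$S=\sum_uM_u,\qquad Q=\sum_uM_u^2.$$
Independence of the children's subtrees gives
$$\Lambda_\theta:=\frac{dP_\theta}{dP_0}=\prod_u(1+\theta M_u).$$
By (5), and since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,

$$\theta S-\theta^2Q\le\log\Lambda_\theta\le\theta S. \tag{6}$$

These statements also hold at every intermediate time.

Under $P_0$, the children's types are independent with law $\nu_{l-1}$. Each $M_u$ is then a bounded martingale starting at zero, and a query changes only one of them. Hence $S$ and $S^2-Q$ are martingales. Let $S^*$ be the maximum of $|S|$ over time. Optional stopping and Doob's inequality give

$$\mathbb E_0S=0,\qquad\mathbb E_0S^2=\mathbb E_0Q,\qquad\mathbb E_0(S^*)^2\le4\,\mathbb E_0Q. \tag{7}$$

**Lemma C.2.** *There is an absolute constant $C_0$ such that, if $v$ has height $l<L$ and its type is drawn from $\nu_l$, then*
$$\mathbb EM_v^2\le C_0^l\,\mathbb E\tau.$$
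*This holds for all strategies when $\kappa=\sqrt J$, and for all oblivious strategies when $\kappa=\sqrt{J\log J}$.*

*Proof.* At a leaf, $M_v^2=\tau$. Suppose the claim holds at height $l-1$.

Under $P_0$, the queries below a child $u$ form a strategy at $u$, with the other subtrees serving as independent randomness. This strategy is oblivious if the original one is. Summing the inductive bound over the children gives

$$q:=\mathbb E_0Q\le C_0^{l-1}\,\mathbb E_0\tau. \tag{8}$$

Since $\nu_l(0)=1/2$, we have $\mathbb E_0\tau\le2\mathbb E\tau$. It remains to show that $\mathbb EM_v^2\le Cq$ with $C$ absolute.

**Splitting the scales.** Abbreviate $\theta_j=\theta_{l,j}$. Let $\bar P_j=(P_{\theta_j}+P_{-\theta_j})/2$ and $\bar\Lambda_j=d\bar P_j/dP_0$. Let $P$ be the unconditional law of the transcript, so that $P\ge P_0/2$. Write $g_l=\sum_j\psi_j$, where
$$\psi_j=\frac\kappa{\theta_j}\big(\mathbf 1[\text{type}=\pm\theta_j]-2p\,\mathbf 1[\text{type}=0]\big).$$
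Bayes' formula gives

$$\mathbb E[\psi_j\mid\text{transcript}]=\frac{\kappa p}{\theta_j}(\bar\Lambda_j-1)\frac{dP_0}{dP}. \tag{9}$$

Let $E_1,\dots,E_J$ be any events determined by the transcript. Split $M_v$ into the conditional means of $\sum_j\mathbf 1_{E_j}\psi_j$ and of $\sum_j\mathbf 1_{E_j^c}\psi_j$. Apply Jensen's inequality to the first. Apply (9) and $dP_0/dP\le2$ to the second. The result is

$$\mathbb EM_v^2\le2\kappa^2p\,I_1+4\kappa^2p^2(I_2+I_3), \tag{10}$$

where
$$
I_1=\sum_j\frac{\bar P_j(E_j)}{\theta_j^2},\qquad
I_2=\mathbb E_0\Big(\sum_j\frac{\mathbf 1_{E_j}}{\theta_j}\Big)^2,\qquad
I_3=\mathbb E_0\Big(\sum_j\mathbf 1_{E_j^c}\frac{\bar\Lambda_j-1}{\theta_j}\Big)^2.
$$

**Adaptive strategies.** Take $E_j=\{S^*>1/\theta_j\}$. By (5), one query changes $\theta_jS$ by at most one. At the first time that $\theta_j|S|>1$, inequality (6) therefore gives $\Lambda_{\pm\theta_j}\le e^2$. Changing measure at that time yields $\bar P_j(E_j)\le e^2P_0(E_j)$.

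The scales $\theta_j$ are dyadic, so
$$\sum_j\mathbf 1_{E_j}\theta_j^{-2}\le2(S^*)^2,\qquad\sum_j\mathbf 1_{E_j}\theta_j^{-1}\le2S^*.$$
By (7), $I_1\le8e^2q$ and $I_2\le16q$.

Inequality (6) also gives $e^{-\theta_j^2Q}\le\bar\Lambda_j\le\cosh(\theta_jS)$. On $E_j^c$ we have $|\theta_jS|\le1$, and hence
$$|\bar\Lambda_j-1|\le\min\{1,\ \theta_j^2(S^2+Q)\}.$$
For every $a\ge0$, we have $\sum_j\min(\theta_j^{-1},\theta_ja)\le4\sqrt a$. Thus $I_3\le16\,\mathbb E_0(S^2+Q)=32q$. Since $\kappa^2p=1/4$, inequality (10) gives $\mathbb EM_v^2\le Cq$.

**Oblivious strategies.** By conditioning on the coins, we may assume that the queried set is fixed. Under $P_0$, the $M_u$ are then independent and centered. Their variances $q_u$ sum to $q$.

Put $\gamma=\frac12\log J$. Let $E_j$ be the sure event if $\theta_j^2q>\gamma$, and the empty event otherwise. Geometric summation gives $I_1\le2q/\gamma$ and $I_2\le4q/\gamma$.

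If $\theta_j^2q\le\gamma$, then
$$
\mathbb E_0(\bar\Lambda_j-1)^2=\frac{\prod_u(1+\theta_j^2q_u)+\prod_u(1-\theta_j^2q_u)}2-1\le\cosh(\theta_j^2q)-1\le\theta_j^4q^2e^\gamma.
$$
The first inequality holds because the $k$-th elementary symmetric polynomial of the $q_u$ is at most $q^k/k!$. Minkowski's inequality now gives
$$I_3\le q^2e^\gamma\Big(\sum_{j:\,\theta_j^2q\le\gamma}\theta_j\Big)^2\le4\gamma\sqrt J\,q.$$

Here $\kappa^2p=\gamma/2$ and $\kappa^2p^2=\gamma/(8J)$. Substituting into (10),
$$\mathbb EM_v^2\le\Big(2+\frac2J+\frac{2\gamma^2}{\sqrt J}\Big)q\le Cq.$$
This completes the induction in both cases. ∎

### C.3 Proof of Theorem 3.2

Give the root type $0$ or type $\theta_*=20\epsilon/A_L$. The latter is admissible because $A_L\ge1$ and
$$20\epsilon\le20\cdot2^{-2LJ}\le\theta_{L,1}.$$
The two types have values $0$ and $20\epsilon$.

Take $D\ge(3L/(\epsilon\delta))^2$. By Lemma C.1 and Markov's inequality, the root embedding is within $\epsilon$ of its type's value with probability at least $1-\delta$. Thresholding an $(\epsilon,\delta)$-evaluator at $10\epsilon$ therefore identifies the root type, with each error probability at most $2\delta$. The Bretagnolle–Huber inequality gives
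$$\mathrm{KL}(P_0\|P_{\theta_*})\ge\log\frac1{8\delta}\ge c\log\frac1\delta.$$

Suppose the algorithm queries at most $N$ leaves. Inequality (8) also holds at the root, because it uses Lemma C.2 only for the children. Together with (6) and (7), it gives

$$
\mathrm{KL}(P_0\|P_{\theta_*})=-\mathbb E_0\log\Lambda_{\theta_*}\le\theta_*^2\,\mathbb E_0Q\le\theta_*^2C_0^{L-1}N. \tag{11}
$$

Therefore $N\ge c\,\epsilon^{-2}\kappa^{2(L-1)}\log(1/\delta)$. Since $J\asymp\lambda$, the two choices of $\kappa$ give the two claims. ∎

## Appendix D. Wide Networks and Planning

### D.1 Proof of Theorem 3.3

**Upper bound.** Define $\mathrm{Act}(v,0)=x_v$. To generate $\mathrm{Pre}(v,l)$, draw a uniform neighbor $u$ and return
$$W_l\,\mathrm{Act}(u,l-1)+U_l\,\mathrm{Act}(v,l-1)+\beta_l.$$

To generate $\mathrm{Act}(v,l)$, apply the oblivious Algorithm 1 with $f=\sigma$ to each coordinate of $\mathrm{Pre}(v,l)$. All coordinates share the same $\xi_j$ and the same vector samples. This is possible because the number of samples does not depend on their values.

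By the row-sum bounds and Minkowski's inequality, the affine step increases the largest coordinatewise bias by a factor of at most two, and it keeps coordinatewise second moments bounded. Apply Lemma B.2 inductively to each coordinate. Every coordinate of $\mathrm{Pre}(v,L)$ then has bias $O(2^{-J/2})$ and second moment $O(1)$, and one call has expected cost $O((J\log J)^{L-1})$. All constants depend only on $L$.

Take $J=\lceil2\log_2(C/\epsilon)\rceil$, average $C\epsilon^{-2}$ calls, and apply $\sigma$. Each coordinate has mean squared error at most $\epsilon^2/20$. Markov's inequality and the abort rule of Section B.3 complete the proof.

**Lower bound.** Let $w=\lceil\epsilon^{-3}\rceil$, $W_l=I$, $U_l=0$ and $\beta_l=-b_l\mathbf 1$. This network consists of $w$ parallel copies of (2).

On a tree with $D=\lceil(30L/\epsilon)^2\rceil$, generate the $w$ coordinates independently as in Section C.1, using $\kappa=\sqrt{J\log J}$. In each coordinate, the root type is uniform on $\{0,\theta_*\}$.

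Let $N=\lfloor c\,\epsilon^{-2}\kappa^{2(L-1)}\rfloor$, and fix a set $T$ of at most $N$ leaves. For small $c$, inequality (11) and Pinsker's inequality show that, in one coordinate, the two laws of the features on $T$ have total variation distance at most $0.1$.

Let $\eta_i(T)$ be the smaller of the two posterior probabilities of the root type in coordinate $i$, given the features on $T$. These variables are independent across $i$, and each has mean at least $(1-0.1)/2=0.45$. There are at most $(D^L+1)^N$ sets $T$, and $N\log(D^L+1)=o(w)$ as $\epsilon\to0$. Hoeffding's inequality and a union bound show that, with probability at least $0.99$,

$$\frac1w\sum_{i=1}^w\eta_i(T)\ge0.4\qquad\text{for every }T\text{ with }|T|\le N. \tag{12}$$

Now consider an adaptive algorithm making at most $N$ queries, and let $T$ be the set of leaves it reads. Its selection probabilities cancel in Bayes' formula. Given its transcript, the root types are therefore independent, with smaller posterior probabilities $\eta_i(T)$. By (12) and Hoeffding's inequality, any guess of the root types is wrong in at least $w/3$ coordinates with probability at least $0.98$.

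Suppose the algorithm had root mean square error at most $\epsilon$ with probability $0.9$. By Lemma C.1 and Markov's inequality, the mean absolute distance between the true embedding and the vector of type values is at most $\epsilon$ with probability at least $0.9$. So with probability at least $0.8$, the output is within mean absolute distance $2\epsilon$ of the type values.

Thresholding at $10\epsilon$ would then be wrong in at most $w/5$ coordinates, a contradiction. ∎

### D.2 Proof of Corollary 3.4

For the upper bound, sample the vector of horizon-$l$ action values as follows. For each action, draw a successor and add the immediate reward to a sample of its horizon-$(l-1)$ value. To sample $\mathcal V_l$, apply Algorithm 1 to this vector sampler with $f=\max$, which is a circuit. Terminal values are observed exactly.

The induction of Section B.3 shows that the horizon-$L$ action values have a sampler with bias $O(2^{-J/2})$, second moment $O(1)$ and expected cost $O(J^{L-1})$. Take a median of means as before, and then the maximum.

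For the lower bound, use the tree of Section C.1 as the state space, with leaf features as terminal rewards. At height $l$, one action pays $-b_l$ and moves to a uniformly random child. Every other action pays zero and moves to an absorbing state with zero rewards.

The Bellman recursion is then (2) with parents omitted from the neighborhoods, and the proof of Lemma C.1 still applies. Each simulator call can be implemented with at most one leaf query, so the proof of Theorem 3.2 gives the lower bound. ∎
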